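# A short proof of the complexity bounds for nonlinear conjugate gradients without Wolfe line search

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the complexity theorem for `NCG`, the nonlinear conjugate gradient method of Neumaier, Kimiaei and Azmi. As in that theorem, the objective is bounded below, its gradient is Lipschitz continuous, and the initial and maximal step sizes lie in a prescribed scaled range. One restart test then shows that the squared gradient norm is at most a constant times the decrease in two consecutive steps. This inequality gives an $\mathcal O(\varepsilon^{-2})$ evaluation bound, even without periodic restarts. It also gives global linear convergence and an $\mathcal O(\log\varepsilon^{-1})$ bound if the iterates converge to a strong local minimizer, which they do if they are bounded and this minimizer is the only stationary point. The formula for the conjugate gradient direction is used only to ensure descent. We correct a misplaced exit in the published line search listing, and show by an example that the boundedness condition, absent from the original logarithmic bound, cannot be dropped.

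**Keywords** Unconstrained optimization · nonlinear conjugate gradients · restart · complexity · linear convergence

*AMS Subject Classification: 90C26; 90C06; 65Y20.*

## 1 Introduction

We consider the method `NCG` of Neumaier, Kimiaei & Azmi [8] for the problem

$$\min f(x),\qquad x\in\mathbb R^n. \tag{1}$$

A symmetric positive definite preconditioner $B$ is fixed, and lengths are measured in the dual norms

$$\|p\|:=\sqrt{p^TBp},\qquad \|g\|_*:=\sqrt{g^TB^{-1}g}. \tag{2}$$

Throughout, we make the two assumptions of [8].

(A1) $\underline f:=\inf f>-\infty$.

(A2) $f$ is differentiable, and for some $\gamma>0$ its gradient $g$ satisfies

$$\|g(x)-g(x')\|_*\le\gamma\|x-x'\|\quad\text{for all }x,x'\in\mathbb R^n. \tag{3}$$

A **strong local minimizer** is a stationary point near which $f$ is $C^2$ with positive definite Hessian. For iterates $x^\ell$ we write $f_\ell:=f(x^\ell)$, $g^\ell:=g(x^\ell)$ and $s^\ell:=x^{\ell+1}-x^\ell$.

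### 1.1 Related work

#### *1.1.1 The original proof*

The main result of [8] is its Theorem 8, whose two complexity bounds are proved by different arguments.

The $\mathcal O(\varepsilon^{-2})$ bound counts only the progress made at restarts. It therefore contains a factor $m+1$, where $m$ limits the number of consecutive iterations without restart. The theorem is also stated for $m=\infty$, where this argument gives no bound.

The $\mathcal O(\log\varepsilon^{-1})$ bound starts from a recursion for the lengths of the search directions. This is combined with two restart tests and local Hessian bounds to obtain an angle condition, and a general theorem on linear convergence is then quoted. Both bounds also use the line search analysis of Neumaier & Kimiaei [7].

#### *1.1.2 Complexity of restarted conjugate gradient methods*

Chan-Renous-Legoubin & Royer [2] obtain complexity bounds by restarting when a direction is too long or gives too little descent. The recent methods of Mohammad et al. [6] and Kimiaei & Babaie-Kafaki [5] also enforce sufficient descent and a bound on the length of the direction. These analyses control the quality of each search direction, which our main proof does not need to do.

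#### *1.1.3 Earlier ideas used here*

That a small step should lead to a restart goes back to Powell [10], and was formalized by Gilbert & Nocedal [3]. It is also remarked in [8] that `NCG` restarts when the gradient hardly changes. Grippo & Lucidi [4] combined (3) with step sizes of order $|g^Tp|/\|p\|^2$ to prove convergence of the Polak–Ribière method.

Our argument follows the pattern of sufficient decrease and relative error used by Attouch, Bolte & Svaiter [1]. The passage to a linear rate is that of Polyak [9]. What we add is the observation that the first restart test of `NCG` supplies the relative error condition whenever no restart is made, and that this suffices for the whole complexity theorem.

### 1.2 An overview of our proof

If `NCG` restarts at $x^\ell$, the *next* step decreases $f$ by at least a multiple of $\|g^\ell\|_*^2$. If it does not restart, then $\|g^\ell\|_*$ is at most a multiple of the length of the *previous* step, and that step has already produced such a decrease. In both cases

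$$\|g^\ell\|_*^2\le C(f_{\ell-1}-f_{\ell+1}).$$

Summing this inequality gives the first complexity bound. Near a strong local minimizer it is a contraction, which gives the second.

Section 2 states the method and proves what is needed about its line search. Section 3 proves the inequality and the main theorem. No result from the literature is used in these proofs.

Section 4 is not needed for the main theorem. It recovers the statements of [8, Theorem 5] about arbitrary efficient line searches, and shows that [8, Theorem 8(iii)] is false without a boundedness condition. Finite termination on quadratics [8, Theorem 7] is a separate result that we do not treat.

## 2 The algorithm and its line search

### 2.1 The `NCG` algorithm

The parameters are $\kappa_1,\kappa_2>0$, $0<m\le\infty$, $0<\kappa<\lambda<\infty$, $0<\beta<\frac14$ and $Q>1$.

**Algorithm 1** `NCG` [8, Algorithm 2]. For $\ell=0,1,\dots$:

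1. Stop if $\|g^\ell\|_*\le\varepsilon$.

2. **Restart**, i.e., put $p^\ell=-B^{-1}g^\ell$ and $\nu_\ell=\|g^\ell\|_*^2$, unless $\ell\ge1$, fewer than $m$ non-restart iterations were made since the last restart, $|(g^\ell)^Tp^{\ell-1}+\nu_{\ell-1}|\le\kappa_2\nu_{\ell-1}$, and
$$\|g^\ell\|_*^2\le\kappa_1\|g^\ell-g^{\ell-1}\|_*^2. \tag{4}$$

3. If no restart is made, put $\nu_\ell=\nu_{\ell-1}$ and
$$p^\ell=p^{\ell-1}-\frac{\nu_\ell+(g^\ell)^Tp^{\ell-1}}{\|g^\ell\|_*^2}\,B^{-1}g^\ell. \tag{5}$$

4. Choose $\alpha_{\rm init}$ and $\alpha_{\max}$ with
$$\frac{\kappa\nu_\ell}{\|p^\ell\|^2}\le\alpha_{\rm init}\le\alpha_{\max}\le\frac{\lambda\nu_\ell}{\|p^\ell\|^2}. \tag{6}$$
Find $\alpha_\ell$ by `CLS2`, and put $x^{\ell+1}=x^\ell+\alpha_\ell p^\ell$.

Condition (6) is the step size hypothesis of [8, Theorem 8]. With or without a restart, $\nu_\ell=-(g^\ell)^Tp^\ell>0$. We define the **slope**

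$$t_\ell:=\frac{-(g^\ell)^Tp^\ell}{\|p^\ell\|}.$$

Then $0<t_\ell\le\|g^\ell\|_*$, with equality on the right if $p^\ell$ is a positive multiple of $-B^{-1}g^\ell$.

Statements about limits refer to $\varepsilon=0$. A run that stops at a stationary point is continued as a constant sequence.

### 2.2 The line search `CLS2`

We drop the index $\ell$. The **Goldstein quotient** of a trial step size $\alpha>0$ is

$$\mu(\alpha):=\frac{f(x)-f(x+\alpha p)}{\alpha\nu}. \tag{7}$$

We call $\alpha$ **acceptable** if

$$\mu(\alpha)\,|\mu(\alpha)-1|\ge\beta. \tag{8}$$

Any other trial is called **short** if $\mu(\alpha)>\frac12$, and **long** otherwise.

**Algorithm 2** `CLS2` [8, Algorithm 3].

1. The first trial is $\alpha=\alpha_{\rm init}$. The second is $\alpha/(2(1-\mu(\alpha)))$ if $\mu(\alpha)<1$, and $Q\alpha$ otherwise.

2. From the third trial on, the successor of the current trial $\alpha$ is
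   - $Q\alpha$, if all trials so far were short;
   - $\alpha/(2(1-\mu(\alpha)))$, if all were long;
   - the geometric mean of the latest short trial and the latest long trial, otherwise.

3. A trial exceeding $\alpha_{\max}$ is replaced by $\alpha_{\max}$.

4. If the first trial is acceptable, return the second if it is acceptable too, and the first if not. Otherwise return the earliest trial that is acceptable, or is short and equal to $\alpha_{\max}$.

*Remark.* The exit at $\alpha_{\max}$ follows the text of [8, Section 3.4], where it ends the extrapolation. The listing in [8] attaches it to the branch $\mu\le\frac12$ instead. This must be a misprint. For $f(x)=x^2/2$ and $B=1$, the first search has $\mu(\alpha)=1-\alpha/2$. The literal listing then never stops if $\lambda<2\beta$, and it increases $f$ if $\alpha_{\rm init}=\alpha_{\max}=3$.

### 2.3 Efficiency and cost of the line search

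The following properties are due to Neumaier & Kimiaei [7]. We include a proof to keep the paper self-contained. A line search satisfying the first inequality in (9) for some $\zeta>0$ is called **efficient** (Warth & Werner [11]).

**Theorem 1** *Under (A2) and (6), `CLS2` stops after at most $M$ trials, where $M$ depends only on $\gamma,\kappa,\lambda,\beta,Q$. With $\zeta:=\min(2\beta/\gamma,\kappa/2)$, its result satisfies*

$$f_\ell-f_{\ell+1}\ge\zeta t_\ell^2,\qquad \|s^\ell\|\le\lambda t_\ell. \tag{9}$$

*Proof* Multiplying $p$ by a positive number and dividing all step sizes by that number does not change the trial points. We may thus assume that $\|p\|^2=\nu=t^2$, so that $\kappa\le\alpha_{\rm init}\le\alpha_{\max}\le\lambda$. Since $\mu(\alpha)=-\nu^{-1}\int_0^1g(x+\tau\alpha p)^Tp\,d\tau$, we may put $\mu(0)=1$, and (3) gives

$$|\mu(\alpha)-\mu(\alpha')|\le\tfrac\gamma2|\alpha-\alpha'|\quad\text{for }\alpha,\alpha'\ge0. \tag{10}$$

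A returned step has length $\alpha t\le\lambda t$ and decreases $f$ by $\alpha\mu(\alpha)t^2$. If it is acceptable, then $\mu>0$ and $\alpha\mu\ge\frac2\gamma|\mu-1|\mu\ge2\beta/\gamma$. If it is short and equal to $\alpha_{\max}$, then $\alpha\mu\ge\kappa/2$. This proves (9).

It remains to count the trials. By (10), $\alpha/(2(1-\mu(\alpha)))\ge1/\gamma$ whenever $\mu(\alpha)<1$. By induction, all trials therefore lie in the fixed interval $J:=[\min(\kappa,1/\gamma),\lambda]$.

Put $w:=\sqrt{1-4\beta}$. Since (8) holds when $|\mu-\frac12|\le\frac w2$, short trials have $\mu>\frac{1+w}2$ and long trials have $\mu<\frac{1-w}2$. After the second trial, the first rule in Step 2 multiplies $\alpha$ by $Q$ or reaches $\alpha_{\max}$, and the second rule divides $\alpha$ by at least $1+w$. Within $J$, either can be applied only a bounded number of times.

The third rule halves $|\log\alpha'-\log\alpha''|$, where $\alpha'$ and $\alpha''$ are the latest short and long trials. This distance is initially at most the length of $\log J$, and it stays above $2w/(\gamma\lambda)$ because

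$$w<\mu(\alpha')-\mu(\alpha'')\le\tfrac\gamma2|\alpha'-\alpha''|\le\tfrac{\gamma\lambda}2|\log\alpha'-\log\alpha''|.$$

So the third rule is also applied only a bounded number of times. □

## 3 Complexity and linear convergence

### 3.1 A two-step descent inequality

We put $f_{-1}:=f_0$ and

$$C:=\zeta^{-1}\max(1,\kappa_1\gamma^2\lambda^2).$$

**Theorem 2** *Assume (A2), and let $x^{\ell+1}=x^\ell+\alpha_\ell p^\ell$ be any iteration with descent directions $p^\ell$ that satisfies (9). At every index $\ell$ for which $p^\ell$ is a positive multiple of $-B^{-1}g^\ell$ or (4) holds,*

$$\|g^\ell\|_*^2\le C(f_{\ell-1}-f_{\ell+1}). \tag{11}$$

*Proof* In the first case, $\|g^\ell\|_*^2=t_\ell^2\le C(f_\ell-f_{\ell+1})$. In the second case, (4), (3) and (9) give

$$\|g^\ell\|_*^2\le\kappa_1\gamma^2\|s^{\ell-1}\|^2\le\kappa_1\gamma^2\lambda^2t_{\ell-1}^2\le C(f_{\ell-1}-f_\ell). \tag{12}$$

Since $f_{\ell-1}\ge f_\ell\ge f_{\ell+1}$, either bound implies (11). □

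### 3.2 Complexity of `NCG`

We say that $f$ is **strongly convex near** $\widehat x$ if there are $\sigma>0$ and a ball $D$ centered at $\widehat x$ such that

$$f(z)\ge f(x)+g(x)^T(z-x)+\tfrac\sigma2\|z-x\|^2\quad\text{for }x,z\in D. \tag{13}$$

By Taylor's theorem, this holds at every strong local minimizer. For strongly convex $f$ it holds on all of $\mathbb R^n$, without any need for second derivatives.

**Theorem 3** *Assume (A1) and (A2), and run `NCG` with step sizes as in (6) and any $0<m\le\infty$.*

*(i) For $\varepsilon>0$, a point with $\|g(x)\|_*\le\varepsilon$ is reached after at most $2C(f_0-\underline f)\varepsilon^{-2}$ iterations. Each iteration costs one gradient and at most $M$ function values.*

*(ii) We have $g^\ell\to0$, so every accumulation point is stationary. If the sublevel set $S:=\{x\mid f(x)\le f_0\}$ is bounded, some subsequence converges to a stationary point.*

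*(iii) Let $f$ be strongly convex near $\widehat x$, for example because $\widehat x$ is a strong local minimizer. If $x^\ell\to\widehat x$, there are $c>0$ and $0<q<1$ with*

$$\|x^\ell-\widehat x\|\le cq^\ell,\qquad\|g^\ell\|_*\le\gamma cq^\ell\qquad\text{for all }\ell\ge0, \tag{14}$$

*and $\mathcal O(\log\varepsilon^{-1})$ function and gradient values suffice to reach $\|g(x)\|_*\le\varepsilon$. The convergence $x^\ell\to\widehat x$ holds if $\widehat x$ is the only stationary point and the iterates are bounded. In particular, all this applies to the minimizer of a strongly convex $f$.*

*Proof* Every iteration of `NCG` is a restart or satisfies (4). By Theorems 1 and 2, (11) therefore holds for all $\ell$.

(i) Summing (11) gives

$$\sum_{\ell=0}^{N-1}\|g^\ell\|_*^2\le C(2f_0-f_{N-1}-f_N)\le2C(f_0-\underline f). \tag{15}$$

If $\|g^\ell\|_*>\varepsilon$ for all $\ell<N$, the left side exceeds $N\varepsilon^2$. This bounds $N$, and Theorem 1 bounds the cost of each iteration.

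(ii) By (15), $g^\ell\to0$. Moreover, $g$ is continuous and all iterates lie in $S$.

(iii) By (ii), $g(\widehat x)=0$. Apply (13) to the pairs $(\widehat x,x)$ and $(x,\widehat x)$, and use $\|g\|_*d-\frac\sigma2d^2\le\|g\|_*^2/(2\sigma)$ with $d=\|x-\widehat x\|$. This gives

$$\tfrac\sigma2\|x-\widehat x\|^2\le f(x)-f(\widehat x)\le\tfrac1{2\sigma}\|g(x)\|_*^2\quad\text{for }x\in D. \tag{16}$$

The errors $e_\ell:=f_\ell-f(\widehat x)$ decrease to zero. For all large $\ell$ we have $x^\ell\in D$, and hence

$$2\sigma e_{\ell+1}\le2\sigma e_\ell\le\|g^\ell\|_*^2\le C(e_{\ell-1}-e_{\ell+1}).$$

Thus $e_{\ell+1}\le q^4e_{\ell-1}$ with $q:=(C/(C+2\sigma))^{1/4}<1$, so that $e_\ell=\mathcal O(q^{2\ell})$. By (16) and (3), we obtain (14) for large $\ell$, and for all $\ell$ after increasing $c$. The evaluation bound follows from (14) and Theorem 1.

Finally, if $\widehat x$ is the only stationary point, then by (ii) it is the only possible accumulation point, so bounded iterates converge to it. A strongly convex function has bounded sublevel sets and exactly one stationary point. □

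The constants $C$ and $M$ do not depend on $m$ or $\kappa_2$, and depend on $f$ only through $\gamma$. The proof remains valid if (5) is replaced by any other descent direction, with $\nu_\ell:=-(g^\ell)^Tp^\ell$.

If $S$ is bounded and $\widehat x$ is the only stationary point, then $\widehat x$ is the unique global minimizer. By compactness, (16) then holds on all of $S$ with a smaller $\sigma$. In this case $c$ and $q$ can be chosen independently of the choices made in (6).

## 4 The role of the hypotheses

### 4.1 Arbitrary efficient line searches

Theorem 5 of [8] also treats efficient line searches without an upper bound on the step size, and asserts an angle condition. These statements follow from Theorem 2 and one further estimate, (18) below. That estimate comes from [8, Theorem 4], and is used as in Zoutendijk's analysis [12] of the Fletcher–Reeves method.

**Theorem 4** *Assume (A1) and (A2). Let $x^{\ell+1}=x^\ell+\alpha_\ell p^\ell$ be an infinite iteration with $\alpha_\ell>0$, $\nu_\ell:=-(g^\ell)^Tp^\ell>0$ and an efficient line search. Suppose that for each $\ell\ge1$, either $p^\ell$ is a positive multiple of $-B^{-1}g^\ell$, or*

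$$p^\ell=\rho_\ell p^{\ell-1}-\eta_\ell B^{-1}g^\ell,\qquad|\rho_\ell|\le1,\quad\eta_\ell\in\mathbb R,\quad\nu_\ell=\nu_{\ell-1}. \tag{17}$$

*Suppose also that for all large $\ell$, the first alternative or (4) holds.*

*(i) We have $\liminf\|g^\ell\|_*=0$. If $S$ is bounded and $\widehat x$ is the only stationary point, then $x^\ell\to\widehat x$.*

*(ii) If $x^\ell\to\widehat x$ and $f$ is strongly convex near $\widehat x$, then (14) holds, and so does the angle condition $\inf_\ell t_\ell/\|g^\ell\|_*>0$.*

*Proof* In the inner product $u^TBv$, the component of $p^\ell$ along $B^{-1}g^\ell$ has length $\nu_\ell/\|g^\ell\|_*$. Its orthogonal component is zero or, under (17), is $\rho_\ell$ times that of $p^{\ell-1}$. By the theorem of Pythagoras,

$$t_\ell^{-2}\le t_{\ell-1}^{-2}+\|g^\ell\|_*^{-2}. \tag{18}$$

(i) If $\inf\|g^\ell\|_*>0$, then (18) gives $t_\ell^{-2}=\mathcal O(\ell)$, so $\sum t_\ell^2=\infty$. This contradicts efficiency and (A1). As no $g^\ell$ vanishes, $\liminf\|g^\ell\|_*=0$.

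Under the additional assumptions, $\widehat x$ is the unique global minimizer, and a subsequence converges to it. Hence $f_\ell\downarrow f(\widehat x)$, and every accumulation point equals $\widehat x$.

(ii) By (i), $g(\widehat x)=0$. For large $\ell$, (13) gives

$$0\ge f_{\ell+1}-f_\ell\ge-t_\ell\|s^\ell\|+\tfrac\sigma2\|s^\ell\|^2.$$

So a tail of the iteration satisfies (9) with $\lambda=2/\sigma$. Theorem 2 gives (11) for large $\ell$, which is all that the proof of (14) requires.

For large $\ell$, either $t_\ell=\|g^\ell\|_*$, or (12) and (18) give $\|g^\ell\|_*^2/t_\ell^2\le1+\kappa_1\gamma^2\lambda^2$. The finitely many remaining ratios $t_\ell/\|g^\ell\|_*$ are positive. □

### 4.2 Boundedness cannot be dropped

In [8, Theorem 8(iii)], linear convergence is asserted whenever a strong local minimizer is the only stationary point. Theorem 3(iii) proves this for every run with bounded iterates. An unbounded run cannot converge, and the next result shows that such runs exist.

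**Theorem 5** *There is a smooth $f:\mathbb R^2\to\mathbb R$ satisfying (A1) and (A2), whose only stationary point is a strong local minimizer, with the following property. For $B=I$, a suitable $x^0$ and any choice of the parameters, `NCG` does not converge, and it needs at least a constant times $\varepsilon^{-1/3}$ iterations to reach $\|g(x)\|_*\le\varepsilon$ as $\varepsilon\downarrow0$.*

*Proof* Put

$$U:=1+\tfrac2\pi\arctan u\in\;]0,2[,\qquad V:=1+\tfrac4\pi\arctan v\in\;]-1,3[,$$

$$f(u,v):=(U-V^2)^2+(V^2-1)^2.$$

This function is nonnegative and has bounded first and second derivatives, so (A1) and (A2) hold. Since $U',V'>0$, a point is stationary precisely when $U=V^2$ and $V(V^2-1)=0$. The ranges of $U$ and $V$ force $U=V=1$, i.e., $u=v=0$. There the two squared terms vanish and their bases have linearly independent gradients, so the Hessian is positive definite.

On the line $v=-1$ we have $V=0$ and $g=(2UU',0)^T$. Every search direction is a linear combination of the gradients computed so far. The iterates starting from $x^0=(0,-1)^T$ therefore remain on this line. It contains no stationary point, so by Theorem 3(ii) they do not converge.

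By (9), $\|s^\ell\|\le\lambda\sup\|g\|_*$, whence the first coordinate of $x^\ell$ is $\mathcal O(\ell)$. Since $U\ge c_1/(1+|u|)$ for some $c_1>0$ and $U'=2/(\pi(1+u^2))$, there is $c_2>0$ with $\|g^\ell\|_*\ge c_2(1+\ell)^{-3}$ for all $\ell$. □

## 5 Conclusion

Under (A1), (A2) and the step size condition (6), the complexity theorem for `NCG` follows from the single inequality (11). Its proof needs no angle condition and no recursion for the search directions, and it uses neither the second restart test nor periodic restarts.

The resulting $\mathcal O(\varepsilon^{-2})$ bound is independent of $m$ and covers $m=\infty$. The $\mathcal O(\log\varepsilon^{-1})$ bound holds whenever the iterates converge to a strong local minimizer. If that minimizer is the only stationary point, this happens exactly when the iterates are bounded.
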